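# How Often and How Far Methods for Constrained Monotone Operator Equations Must Leave the Feasible Set in High Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The three-term Hestenes-Stiefel projection method of Abubakar *et al.* keeps its iterates feasible, but may evaluate the operator at infeasible trial points. This article determines how far any method can reduce such evaluations. Let the operator be monotone and $L$-Lipschitz, with a feasible zero within distance $R$ of the starting point. The goal is a feasible point with residual at most $\varepsilon$, where $Q=LR/\varepsilon\ge100$. On sets with a flat boundary piece of radius $R$ around the starting point, such as the nonnegative orthant with a suitable start, a method with a budget of $N\ge Q^2/800$ evaluations must in the worst case make more than $Q^2/800$ of them at distance greater than $QR/(800N)$ from the set. This holds for deterministic methods in dimension at least $3N+5$, and for randomized methods in dimension of order $N^3\log N$, even if derivatives are available. For every closed convex set and every $N\ge4\cdot10^5Q^2$, a new derivative-free projection method attains both the count and the distance up to absolute constants.

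**INDEX TERMS** Derivative-free algorithm, infeasible trial points, lower bound, monotone operator equations, oracle complexity, projection technique.

## I. INTRODUCTION

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $G$ be a monotone, $L$-Lipschitz operator. This article concerns the cost of solving

$$G(v)=0,\qquad v\in\Omega. \tag{1}$$

A point $v\in\Omega$ with $\|G(v)\|\le\varepsilon$ is called an *$\varepsilon$-solution*. Throughout, $R$ bounds the distance from the starting point to a solution, and $Q:=LR/\varepsilon$.

Many large-scale methods for (1) descend from the hyperplane projection scheme of Solodov and Svaiter [1], which Wang *et al.* [2] adapted to convex constraints. Abubakar *et al.* [3] combined this scheme with a modification of the three-term Hestenes-Stiefel direction of Baluch *et al.* [4] and proved global convergence. Gonçalves and Menezes [5] gave a framework covering many search directions, and Hamiss *et al.* [6] recently studied spectral variants. Kimiaei *et al.* [7] obtained complexity upper bounds for a related derivative-free method.

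The question studied here comes from a feature of [3]. The operator is introduced there as a map on $\Omega$, but the line search may leave $\Omega$, and the analysis assumes monotonicity on all of $\mathbb R^n$. The difference matters in practice. For example, Problem 2 of [3] contains $\ln(v_i+1)$, which is undefined beyond the constraints $v_i>-1$. One would therefore like a method whose evaluations outside $\Omega$ are rare or very close to $\Omega$, even at the price of many more feasible ones.

Methods for variational inequalities do not settle this question. Diakonikolas [8] and Yoon and Ryu [9] used anchoring to solve unconstrained equations, the latter with $O(Q)$ evaluations. Cai *et al.* [10] obtained the same rate with feasible points for the tangent residual $\operatorname{dist}(0,G(v)+N_\Omega(v))$, where $N_\Omega$ is the normal cone. However, this residual can vanish far from every solution of (1). For $G(v)=(v_2,-v_1)$ and $\Omega=\{v_1\ge0\}$ it vanishes at $(0,1)$, while the only zero of $G$ is the origin.

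The lower bounds in [8], [9] and in Park and Ryu [11] have order $Q$. Zhang *et al.* [12] proved higher-order lower bounds for the tangent residual. In nonsmooth convex minimization, Thekumparampil *et al.* [13] used infeasible evaluations to save projections. We know of no published lower bound for (1) that counts the evaluations outside $\Omega$ separately.

We prove that, on sets with a flat boundary piece and in high dimension, order $Q^2$ evaluations outside $\Omega$ are necessary, however large the total budget $N$ is. They must also lie at distance at least of order $QR/N$ from $\Omega$ (Theorem 10). Extra feasible evaluations can thus shorten the excursions, but cannot reduce the order of their number. Once $N$ exceeds a constant multiple of $Q^2$, a new algorithm attains both bounds (Theorem 5 and Corollary 11).

The lower bound uses the resisting oracle of Nemirovski and Yudin [14] and the random rotations of [15], [16]. Shift-type chains occur in [11], and flat regions that hide derivatives occur in [12], [16], [17]. The new ingredient is a monotone operator built from running minima, containing a chain of unknown directions along which only infeasible evaluations make progress.

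## II. ALGORITHM

This section fixes the cost model, recalls the method of [3], and states the new method. The projection onto $\Omega$ is denoted by $P_\Omega$.

*Definition 1:* A *method* is given $n,\Omega,L,R,\varepsilon$ and $v^{(0)}\in\Omega$. It evaluates $G$ at adaptively chosen points of $\mathbb R^n$ and then returns a point. Its decisions are measurable functions of the previous answers and, if it is randomized, of an independent seed. They are defined for all possible answers. All other work, including projection, is free. An evaluation at a point outside $\Omega$ is called *exterior*.

We refer to the method of [3], with tolerance $\varepsilon$, as **Algorithm 1**. Its parameters are $\sigma,\mu,\gamma>0$, $\rho\in(0,1)$ and $\lambda\in(0,2)$. Write $G^{(t)}=G(v^{(t)})$ and $y^{(t-1)}=G^{(t)}-G^{(t-1)}$. The directions are $d^{(0)}=-G^{(0)}$ and

$$d^{(t)}=-G^{(t)}+\frac{\langle G^{(t)},y^{(t-1)}\rangle d^{(t-1)}-\langle G^{(t)},d^{(t-1)}\rangle y^{(t-1)}}{\|d^{(t-1)}\|^2+\max\{0,\langle d^{(t-1)},y^{(t-1)}\rangle\}+\gamma\|G^{(t)}\|\|d^{(t-1)}\|}. \tag{2}$$

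Here $y^{(t)}$ in [3, Eq. (7)] is read as $y^{(t-1)}$, as in the proofs of [3]. The step $\alpha^{(t)}$ is the first $\alpha$ among $\mu,\mu\rho,\mu\rho^2,\dots$ for which

$$-\langle G(v^{(t)}+\alpha d^{(t)}),d^{(t)}\rangle\ge\sigma\alpha\|d^{(t)}\|^2. \tag{3}$$

With $w=v^{(t)}+\alpha^{(t)}d^{(t)}$, the update is

$$v^{(t+1)}=P_\Omega\Big[v^{(t)}-\lambda\frac{\langle G(w),v^{(t)}-w\rangle}{\|G(w)\|^2}G(w)\Big].$$

The algorithm stops when $v^{(t)}$ or $w$ is an $\varepsilon$-solution.

If $w$ is forced to be very close to $v^{(t)}$, this update makes very little progress. The new method avoids the loss in two steps. It first uses feasible evaluations to approximate a proximal point, together with a normal vector to $\Omega$. It then adds that vector to the normal of the separating hyperplane.

**Algorithm 2**

**Step 0.** Given $v^{(0)}\in\Omega$, $L$, $\varepsilon$ and $0<r\le\varepsilon/L$, put $\delta:=L^2r/\varepsilon$. Let $J$ be the least integer with $2^J\ge64L/\delta$, and set $t:=0$.

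**Step 1.** Put $a_0:=v^{(t)}$ and $F_0(v):=G(v)+\delta(v-v^{(t)})$. For $j=1,\dots,J$, define

$$F_j(v):=F_{j-1}(v)+2^{j-J}L\,(v-a_{j-1}),$$

and obtain $a_j$ from $a_{j-1}$ by $24\cdot2^{J-j}$ applications of the map

$$a\mapsto P_\Omega\Big[a-\tfrac1{8L}F_j\big(P_\Omega[a-\tfrac1{8L}F_j(a)]\big)\Big]. \tag{4}$$

**Step 2.** Compute

$$u:=P_\Omega[a_J-\tfrac1{4L}F_J(a_J)],\qquad \xi:=4L(a_J-u)-F_J(a_J).$$

If $\|G(u)\|\le\varepsilon$, return $u$.

**Step 3.** Compute

$$w:=u-\frac r2\,\frac{G(u)}{\|G(u)\|},\qquad g:=G(w)+\xi,\qquad \varphi:=\langle g,v^{(t)}-u\rangle+\langle G(w),u-w\rangle.$$

**Step 4.** Put $v^{(t+1)}:=P_\Omega[v^{(t)}-\varphi g/\|g\|^2]$, increase $t$ by one, and return to **Step 1**.

*Remark 2:* The only evaluation that can be exterior is $G(w)$, and $\operatorname{dist}(w,\Omega)\le r/2$. The outer loop builds on the hybrid projection-proximal point method [18]. Step 1 is recursive regularization [19], [20] applied to the extragradient map [21].

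## III. CONVERGENCE ANALYSIS

The following assumptions are used.

(*A*1) $G$ is monotone on $\mathbb R^n$.

(*A*2) $G$ is $L$-Lipschitz on $\mathbb R^n$.

(*A*3) Problem (1) has a solution $v^*$ with $\|v^{(0)}-v^*\|\le R$.

The first lemma is a routine quantitative form of the analysis in [3]. It is included for comparison with the lower bound.

*Lemma 3:* Under (*A*1)–(*A*3) and $Q\ge1$, Algorithm 1 returns an $\varepsilon$-solution after $O(Q^2)$ evaluations. The constant depends only on $L,\sigma,\mu,\gamma,\rho,\lambda$.

*Proof:* From (2), $\langle G^{(t)},d^{(t)}\rangle=-\|G^{(t)}\|^2$, so $\|G^{(t)}\|\le\|d^{(t)}\|$. Hence $\|y^{(t-1)}\|\le\|G^{(t)}\|+\|d^{(t-1)}\|$, and (2) gives

$$\|d^{(t)}\|\le C\|G^{(t)}\|,\qquad C:=1+2\max\{1,1/\gamma\}.$$

By (*A*2), every $\alpha\le1/((L+\sigma)C^2)$ satisfies (3). Therefore

$$\alpha^{(t)}\ge\alpha_0:=\min\{\mu,\ \rho/((L+\sigma)C^2)\},$$

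and each line search uses a bounded number of evaluations. Inequality (24) of [3] states that

$$\|v^{(t+1)}-v^*\|^2\le\|v^{(t)}-v^*\|^2-\lambda(2-\lambda)\sigma^2\frac{\|v^{(t)}-w\|^4}{\|G(w)\|^2}.$$

Since $\|G(w)\|\le(1+L\mu C)\|G^{(t)}\|$, each completed iteration lowers the squared distance by at least $\lambda(2-\lambda)\sigma^2\alpha_0^4\varepsilon^2/(1+L\mu C)^2$. The initial squared distance is at most $R^2$. ■

*Lemma 4:* If $G$ is monotone and $L$-Lipschitz on $\Omega$, then Step 2 of Algorithm 2 produces $\xi\in N_\Omega(u)$ with

$$\|G(u)+\xi-\delta(v^{(t)}-u)\|\le\frac\delta3\|v^{(t)}-u\|. \tag{5}$$

*Proof:* The inclusion follows from the definition of $u$ as a projection. Put $\delta_j:=2^{j-J}L$ for $j\ge1$. Since $\delta\le L$, every $F_j$ is $4L$-Lipschitz. Moreover, $F_0$ is $\delta$-strongly monotone and $F_j$ is $\delta_j$-strongly monotone for $j\ge1$. Let $\bar a_j$ be the unique zero of $F_j+N_\Omega$, and put $D_0:=\|a_0-\bar a_0\|$.

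Denote the inner and outer projections in (4) by $a'$ and $a^+$. Adding their projection inequalities gives

$$\begin{aligned}\|a^+-\bar a_j\|^2&\le\|a-\bar a_j\|^2-\|a-a'\|^2-\|a'-a^+\|^2\\&\quad+\tfrac1{4L}\langle F_j(a)-F_j(a'),a^+-a'\rangle-\tfrac1{4L}\langle F_j(a'),a'-\bar a_j\rangle\\&\le\|a-\bar a_j\|^2-\tfrac34\|a-a'\|^2-\tfrac{\delta_j}{4L}\|a'-\bar a_j\|^2\\&\le\big(1-\tfrac{\delta_j}{8L}\big)\|a-\bar a_j\|^2 .\end{aligned}$$

As $\exp(-3)<1/16$, it follows that $\|a_j-\bar a_j\|\le\frac14\|a_{j-1}-\bar a_j\|$.

Monotonicity of $F_{j-1}+N_\Omega$ gives $\langle a_{j-1}-\bar a_j,\bar a_j-\bar a_{j-1}\rangle\ge0$, so $\|a_{j-1}-\bar a_j\|\le\|a_{j-1}-\bar a_{j-1}\|$. By induction,

$$\|a_j-\bar a_j\|\le4^{-j}D_0,\qquad\|a_j-a_{j-1}\|\le5\cdot4^{-j}D_0 .$$

The map sending $a_J$ to $u$ is $2$-Lipschitz and fixes $\bar a_J$. Hence $\|u-a_J\|\le3\cdot4^{-J}D_0$, and summation gives $\|u-a_{j-1}\|\le10\cdot4^{-j}D_0$. Since $J\ge6$,

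$$\begin{aligned}\|F_0(u)+\xi\|&\le8L\|u-a_J\|+\sum_{j=1}^J\delta_j\|u-a_{j-1}\|\\&\le(24\cdot4^{-J}+10\cdot2^{-J})LD_0\le16\cdot2^{-J}LD_0\le\delta D_0/4 .\end{aligned}$$

Strong monotonicity now yields $\|u-\bar a_0\|\le D_0/4$. Thus $D_0\le\frac43\|v^{(t)}-u\|$, which proves (5). ■

*Theorem 5:* Let $Q\ge1$ and $0<r\le\varepsilon/L$. Assume (*A*3), and let $G$ be monotone and $L$-Lipschitz on $\{v:\operatorname{dist}(v,\Omega)\le r\}$. Then Algorithm 2 returns an $\varepsilon$-solution after at most $4\cdot10^5\,QR/r$ evaluations. At most $64Q^2$ of them are exterior, and all lie within distance $r$ of $\Omega$.

*Proof:* Consider an iteration that reaches Step 3. Monotonicity and $\xi\in N_\Omega(u)$ give

$$\langle g,v^{(t)}-v^*\rangle-\varphi=\langle G(w),w-v^*\rangle+\langle\xi,u-v^*\rangle\ge0. \tag{6}$$

Put $D:=\|v^{(t)}-u\|$ and $\eta:=\varepsilon/(2L)$. Then $\|G(w)-G(u)\|\le Lr/2=\delta\eta$, and

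$$\langle G(w),u-w\rangle\ge\frac r2\Big(\varepsilon-\frac{Lr}2\Big)\ge\frac{r\varepsilon}4=\delta\eta^2 .$$

Together with (5), these estimates imply

$$\varphi\ge\delta\big(\tfrac23D^2-\eta D+\eta^2\big),\qquad\|g\|\le\delta\big(\tfrac43D+\eta\big).$$

Consequently,

$$\varphi-\frac\eta4\|g\|\ge\delta\Big(\frac23(D-\eta)^2+\frac{\eta^2}{12}\Big)>0 .$$

In particular $\varphi>0$, so $g\ne0$ by (6). Using (6) again,

$$\|v^{(t+1)}-v^*\|^2\le\|v^{(t)}-v^*\|^2-\frac{\varphi^2}{\|g\|^2}\le\|v^{(t)}-v^*\|^2-\frac{\varepsilon^2}{64L^2}.$$

Step 3 is therefore executed at most $64Q^2$ times, and there are at most $65Q^2$ iterations. Each iteration uses at most $48(2^J-1)+3\le6144\,\varepsilon/(Lr)$ evaluations. The product of the last two bounds is at most $4\cdot10^5QR/r$. ■

## IV. LOWER BOUND

The lower bound requires a flat piece of boundary.

(*A*4) There is a unit vector $e$ such that

$$\{v^{(0)}+v:\ v\perp e,\ \|v\|\le R\}\ \subset\ \Omega\ \subset\ \{v:\langle e,v-v^{(0)}\rangle\le0\}.$$

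This holds for a half-space with $v^{(0)}$ on its boundary. It also holds for $\mathbb R^n_+$, the set used in most test problems of [3], with $v^{(0)}=(0,R,\dots,R)^T$ and $e=(-1,0,\dots,0)^T$.

In this section $Q\ge100$, and $N\ge Q^2/800$ is an integer. Auxiliary letters from the two algorithms are reused with new meanings. Define

$$b:=\frac{25}Q,\quad h:=\frac Q{800N},\quad\kappa:=\frac1{4\sqrt N},\quad\tau:=\frac1{128N^{3/2}},\quad m:=\Big\lfloor\frac{Q^2}{800}\Big\rfloor+1,\quad M:=N+1 .$$

Then $N\ge13$, $b^2N\ge25/32$ and $h=1/(32bN)$. It follows that

$$\begin{gathered}b,\kappa\le\tfrac14,\qquad\kappa^2=2hb,\qquad h\le b/25,\qquad m\le\min\{b^{-2},N+1\},\\2M\tau\le\kappa/2,\qquad(2m+1)\tau\le h.\end{gathered} \tag{7}$$

For the last inequality, note that $(2m+1)\tau/h\le3\tau/(b^2h)=3/(4b\sqrt N)<1$.

### A. THE HARD OPERATOR

Write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The symbol $\Delta$ denotes the difference between the values of a quantity at two inputs.

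*Lemma 6:* Given $p_0\in\mathbb R$ and $\xi\in\mathbb R^k$, put $p_i:=\min\{p_{i-1},\xi_i\}$ and $X_i:=p_i-p_{i-1}$ for $1\le i\le k$. For any two inputs $(p_0,\xi)$,

$$2\langle\Delta X,\Delta\xi\rangle\ge(\Delta p_k)^2-(\Delta p_0)^2+\|\Delta X\|^2. \tag{8}$$

*Proof:* Both $X_i=\min\{\xi_i-p_{i-1},0\}$ and $\xi_i-p_i=(\xi_i-p_{i-1})_+$ are nondecreasing functions of $\xi_i-p_{i-1}$. Hence

$$2\Delta X_i\Delta\xi_i\ge2\Delta X_i\Delta p_i=(\Delta p_i)^2-(\Delta p_{i-1})^2+(\Delta X_i)^2 .$$

Summing over $i$ gives (8). ■

Let $z=(a,x,y,c)\in\mathbb R\times\mathbb R^m\times\mathbb R^M\times\mathbb R$. For $s\in\mathbb R$, define two running minima,

$$\begin{aligned}p_0&:=a+bs-2h,&p_i&:=\min\{p_{i-1},\ x_i-2\tau(m+1-i)\},&&1\le i\le m,\\q_0&:=\kappa(1+s),&q_i&:=\min\{q_{i-1},\ y_i-2\tau(M+1-i)\},&&1\le i\le M,\end{aligned} \tag{9}$$

and put $\omega:=\min\{(p_m)_-,(q_M)_-\}$. Choose $s=s(z)$ as the solution of

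$$s=\operatorname{sign}(c)\,(|c|-\omega)_+ . \tag{10}$$

The right side is a $\frac14$-Lipschitz function of $s$, so this solution exists and is unique. With this $s$, set

$$X_i:=p_i-p_{i-1},\qquad Y_i:=q_i-q_{i-1},\qquad f:=b\big(bs-(p_m)_+\big)+\kappa\big(\kappa s-(q_M)_+\big),$$

and define

$$\Phi(z):=\big(a+b(s-\tfrac12),\ X,\ Y,\ f\big). \tag{11}$$

The coordinate $a$ will measure the height above the flat boundary, and the other coordinate directions will be unknown to the method. A feasible point has a large residual until the direction of $c$ is found, which requires reaching the end of one of the two chains in (9). Any evaluation can advance one place along the $y$-chain. Only an evaluation with $a>h$ can advance along the $x$-chain.

*Lemma 7:* The operator $\Phi$ is monotone and $4$-Lipschitz. It has a zero $z^*$ with first coordinate $0$ and $\|z^*\|\le1$.

*Proof:* Abbreviate $p=p_m$ and $q=q_M$. For two inputs, write

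$$\langle\Delta\Phi,\Delta z\rangle=S+\Delta f\,\Delta(c-s),$$

where

$$S:=(\Delta a+b\Delta s)\Delta a+\langle\Delta X,\Delta x\rangle+\langle\Delta Y,\Delta y\rangle+\Delta f\Delta s .$$

Apply (8) to both chains, with $\Delta p_0=\Delta a+b\Delta s$ and $\Delta q_0=\kappa\Delta s$. This gives

$$\begin{aligned}2S\ge(\Delta a)^2&+(b\Delta s)^2-2b\Delta s\,\Delta(p_+)+(\Delta p)^2\\&+(\kappa\Delta s)^2-2\kappa\Delta s\,\Delta(q_+)+(\Delta q)^2 .\end{aligned}$$

We have $(\Delta p)^2\ge(\Delta(p_+))^2+(\Delta(p_-))^2$, and likewise for $q$. Since $b^2+\kappa^2\le1$,

$$\begin{aligned}2S&\ge\big(b\Delta s-\Delta(p_+)\big)^2+\big(\kappa\Delta s-\Delta(q_+)\big)^2+(\Delta(p_-))^2+(\Delta(q_-))^2\\&\ge(\Delta f)^2+(\Delta\omega)^2 .\end{aligned} \tag{12}$$

Next, at every input we can write $c-s=\omega\chi$ with $|\chi|\le1$ and $\chi f=|f|$. If $\omega=0$, then $c=s$ and we take $\chi=\operatorname{sign}f$. If $\omega>0$, then $p,q<0$ and $f=(b^2+\kappa^2)s$, so $\chi=(c-s)/\omega$ works by (10).

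These properties imply $\Delta f\Delta\chi\ge0$. Labelling the two inputs $1$ and $2$,

$$\Delta f\,\Delta(c-s)=\omega_1\Delta f\Delta\chi+\chi_2\Delta f\Delta\omega\ge-|\Delta f||\Delta\omega| .$$

Together with (12), this proves monotonicity.

For the Lipschitz bound, put $D:=\|\Delta z\|$. By (9),

$$|\Delta\omega|\le\max\{|\Delta p|,|\Delta q|\}\le\|\Delta(a,x,y)\|+\tfrac14|\Delta s| .$$

By (10), $|\Delta s|\le|\Delta c|+|\Delta\omega|\le\sqrt2D+\frac14|\Delta s|$, so $|\Delta s|\le2D$. Therefore $|\Delta p_0|,|\Delta p|,|\Delta q|\le\frac32D$, $|\Delta q_0|\le\frac12D$ and $|\Delta f|\le D$. Inequality (8) also gives

$$\|\Delta(X,Y)-\Delta(x,y)\|^2\le\|\Delta(x,y)\|^2+(\Delta p_0)^2+(\Delta q_0)^2\le\tfrac72D^2 .$$

Hence $\|\Delta(X,Y)\|\le3D$, and $\|\Delta\Phi\|^2\le(\frac94+9+1)D^2\le16D^2$.

Finally, define $z^*$ by

$$a=0,\quad c=\tfrac12,\quad x_i=\tfrac b2-2h+2\tau(m+1-i),\quad y_i=\tfrac{3\kappa}2+2\tau(M+1-i).$$

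For $s=\frac12$, all $p_i$ equal $\frac b2-2h>0$ and all $q_i$ equal $\frac{3\kappa}2$. Thus $\omega=0$ and (10) holds. Moreover $X=0$, $Y=0$ and $f=2hb-\kappa^2=0$, so $\Phi(z^*)=0$. By (7), $0<x_i\le b/2$ and $0<y_i\le2\kappa$. Since $M\le2N$,

$$\|z^*\|^2\le\tfrac14+\tfrac14mb^2+4M\kappa^2\le1 .\qquad■$$

For $0\le j<m$ and $0\le k<M$, call $z$ *$(j,k)$-blind* if

$$|x_i|<\tau\ \ (i>j),\qquad|y_i|<\tau\ \ (i>k),\qquad|c|<\tau .$$

For $0\le j\le m$ and $0\le k\le M$, let $\Pi_{j,k}$ be the coordinate projection that sets $x_i$ $(i>j)$, $y_i$ $(i>k)$ and $c$ to zero.

*Lemma 8:* Let $z=(a,x,y,c)$ be $(j,k)$-blind. Then the first coordinate of $\Phi(z)$ is $a-b/2$, and

$$\Phi=\Pi\circ\Phi\circ\Pi\quad\text{in a neighborhood of }z \tag{13}$$

for $\Pi=\Pi_{j+1,k+1}$. If $a\le h$, then (13) also holds for $\Pi=\Pi_{j,k+1}$.

*Proof:* The $(j,k)$-blind points form an open set, which both projections map into itself. At such a point, $p_m\le x_m-2\tau<-\tau$ and $q_M<-\tau$ for every $s$. Thus $\omega>|c|$, which forces $s=0$ and $f=0$. This proves the claim about the first coordinate. It also shows that, on this open set, $X_i$ depends only on $a,x_1,\dots,x_i$, and $Y_i$ only on $y_1,\dots,y_i$.

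The numbers $x_i-2\tau(m+1-i)$ increase with $i$ for $i>j$. Hence $X_i=0$ for $i>j+1$. In the same way, $Y_i=0$ for $i>k+1$. This proves (13) for $\Pi_{j+1,k+1}$.

If $a\le h$, then (7) gives

$$p_j\le a-2h\le-h\le-(2m+1)\tau<x_{j+1}-2\tau(m-j).$$

The strict inequality between the two ends persists near $z$, so $X_{j+1}=0$ there as well. ■

### B. EMBEDDING AND MAIN THEOREM

Let $U$ be a matrix with $m+M+1$ orthonormal columns in $e^\perp$, indexed by the coordinates $x_i$, $y_i$ and $c$. Put $V:=[e,U]$. Let $P_1$ and $P_2$ be the projections onto the balls of radii $1$ and $2$ about the origin. Define

$$H_U(v):=V\Phi(V^TP_2v)+8(v-P_1v). \tag{14}$$

The projection $P_2$ prevents a method from detecting unknown directions with very large query points.

*Lemma 9:* The operator $H_U$ is monotone and $12$-Lipschitz on $\mathbb R^n$. It vanishes at $Vz^*$, which lies in the unit ball of $e^\perp$.

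*Proof:* The Lipschitz bound and the zero follow from Lemma 7, since $P_2$ and $I-P_1$ are nonexpansive.

Every segment splits into at most three subsegments, each contained in $\{\|v\|\le2\}$ or in $\{\|v\|\ge2\}$. It suffices to check monotonicity between the endpoints of each subsegment. In the first region, both terms of (14) are monotone. In the second, the derivative of $P_1$ has norm at most $\frac12$. There the second term contributes at least $4\|\Delta v\|^2$ to $\langle\Delta H_U,\Delta v\rangle$, and the first contributes at least $-4\|\Delta v\|^2$. ■

*Theorem 10:* Let $Q\ge100$, let $N\ge Q^2/800$ be an integer, and assume (*A*4). Say that a run *succeeds within budget* if it returns an $\varepsilon$-solution, makes at most $N$ evaluations, and makes at most $Q^2/800$ evaluations at points $v$ with

$$\operatorname{dist}(v,\Omega)>\frac{QR}{800N}. \tag{15}$$

(i) If $n\ge3N+5$, then for every deterministic method there is an operator satisfying (*A*1)–(*A*3) on which it does not succeed within budget.

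(ii) If $n\ge2^{20}N^3\ln N$, then for every randomized method there is an operator satisfying (*A*1)–(*A*3) on which it succeeds within budget with probability at most $1/N$.

Both statements remain true if each evaluation also returns all derivatives of $G$ that exist at the query point.

*Proof:* We use the operators

$$G(v)=\frac{LR}{12}\,H_U\Big(\frac{v-v^{(0)}}R\Big).$$

They satisfy (*A*1)–(*A*3) by Lemma 9 and (*A*4). After rescaling, we may assume $v^{(0)}=0$, $R=1$, $L=12$ and $G=H_U$. Then $\varepsilon=12b/25<b/2$, and (15) reads $\operatorname{dist}(v,\Omega)>h$.

Modify the method so that it returns $0$ whenever it is about to exceed either budget or to return an infeasible point. This does not change any run that succeeds within budget.

We define a simulated run with counters $(j,k)$, initially $(0,0)$. The columns of $U$ indexed by $x_1,\dots,x_j,y_1,\dots,y_k$ are called *exposed*. When the method queries $v$, increase $k$ by one, and increase $j$ by one if $\operatorname{dist}(v,\Omega)>h$. Then answer using formula (14) with $V$ replaced by $V\Pi_{j,k}$. The answer depends only on exposed columns. The budgets ensure that $j<m$ and $k<M$ at all times.

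Let $E$ be the event that $V^TP_2v$ is $(j,k)$-blind for every simulated query or output $v$, where $(j,k)$ are the counters at the moment $v$ is chosen. We claim that the method fails on $H_U$ whenever $E$ holds.

If $\operatorname{dist}(v,\Omega)\le h$, then $\langle e,v\rangle\le h$ by (*A*4), and so $\langle e,P_2v\rangle\le h$. On $E$, Lemma 8 therefore shows that each simulated answer comes from an operator equal to $H_U$ near the query point. By induction, the simulated and true runs coincide, including any derivatives returned. The output $v$ is feasible, so $\langle e,v\rangle\le0$. By Lemma 8,

$$\langle e,H_U(v)\rangle=\langle e,P_2v\rangle-\frac b2+8\langle e,v-P_1v\rangle\le-\frac b2 .$$

Hence $\|H_U(v)\|>\varepsilon$, which proves the claim.

For (i), choose each column at the moment it is exposed. Take it orthogonal to $e$, to the columns already chosen, and to all queries so far, including the current one. At the end, choose the remaining columns in the same way, orthogonal also to the output. There are at most $2N+3$ columns and $N+1$ points, so this is possible when $n\ge3N+5$. Each point is orthogonal to all columns that were unexposed when it was chosen. Thus $E$ holds.

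For (ii), draw $U$ uniformly among the orthonormal frames in $e^\perp$, independently of the seed. In the simulated run, the next point and the indices of the next columns to be exposed depend only on the seed and the columns already exposed. By induction, conditionally on these data, the unexposed columns form a uniform frame in the orthogonal complement of $e$ and the exposed columns. This complement has dimension at least $n-1-2N\ge n/2$.

A uniform unit vector $\theta\in\mathbb R^\ell$ satisfies $\Pr(|\theta_1|\ge\beta)\le2\exp(-\ell\beta^2/2)$ [22, Lemma 2.2]. Since $\|P_2v\|\le2$, each unexposed column $\theta$ satisfies

$$\Pr\big(|\langle\theta,P_2v\rangle|\ge\tau\big)\le2\exp(-n\tau^2/16)\le2N^{-4}.$$

A union bound shows that $E$ fails with probability at most $2(N+1)(2N+3)N^{-4}\le1/N$. By averaging, there is a fixed $U$ for which the probability of success over the seed is at most $1/N$. ■

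### C. CONSEQUENCES

*Corollary 11:* Fix $L,R,\varepsilon$ with $Q\ge100$, and an integer $N\ge4\cdot10^5Q^2$. Consider the methods that, in every dimension and on every problem satisfying (*A*1)–(*A*3), make at most $N$ evaluations and return an $\varepsilon$-solution with probability at least $\frac12$. The best possible worst-case values, over problems and runs, are as follows.

| Quantity | Optimal order |
|---|---|
| Number of exterior evaluations | $\Theta(Q^2)$ |
| Largest distance of an evaluation point from $\Omega$ | $\Theta(QR/N)$ |
| Sum of the distances of all evaluation points from $\Omega$ | $\Theta(Q^3R/N)$ |

The constants are absolute, and Algorithm 2 attains the three orders simultaneously.

*Proof:* For the upper bounds, apply Theorem 5 with $r=4\cdot10^5QR/N\le\varepsilon/L$. For the lower bounds, apply Theorem 10(ii) on an orthant of sufficiently large dimension. With probability at least $\frac12-\frac1N$, more than $Q^2/800$ evaluation points satisfy (15). This gives all three bounds. ■

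*Remark 12:* Fix $L$ and the parameters of Algorithm 1. By Lemma 3, Theorem 10(i) applies to it with $N=O(Q^2)$. Hence there are problems on $\mathbb R^n_+$, with $n=O(Q^2)$, on which a fixed positive fraction of its evaluations lie at distance at least of order $\varepsilon/L$ from $\Omega$. Its $O(Q^2)$ count of exterior evaluations has the optimal order. No change of direction, line search or projection step can lower this order while keeping a total evaluation bound independent of $n$.

## V. CONCLUSION

Infeasible trial points, as used in the three-term Hestenes-Stiefel method of [3], cannot be avoided by any method for (1) with a dimension-free guarantee. Order $(LR/\varepsilon)^2$ of them are needed in the worst case, even with randomization, derivatives and an arbitrarily large dimension-free budget $N$. A larger budget brings them closer to the feasible set, at the exact order $LR^2/(\varepsilon N)$.

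The lower bound requires a flat boundary piece and a dimension that grows with $N$. It makes no claim about strictly convex sets or about fixed dimension. Algorithm 2 requires knowledge of $L$ and has large constants, and its practical performance has not been tested.
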